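# Exact Averaging in Decentralized Sporadic Federated Learning: Fixed Weights Suffice on Every Graph but the Star

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DSpodFL framework of Zehtabi et al. (2025), every link carries a fixed mixing weight, and binary indicators decide which links are used and which clients compute. With a constant learning rate, the known guarantees leave a gap that grows with data heterogeneity. We show that this gap can be removed without changing the update rule. Our main result is a characterization: a connected graph has a single symmetric doubly stochastic weight matrix under which some finite on/off pattern of its links computes the *exact* average if and only if it is not a star on three or more vertices. The pattern has polynomial length when the graph has a bounded-degree spanning tree. On a square grid of $m$ clients, its optimal length lies between $(m-4)/3$ and $O(m\log^2 m)$. On every graph but the star, DSpodFL can therefore reproduce centralized minibatch SGD exactly, even under unknown and time-varying availability of clients and links.

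## 1 Introduction

Decentralized federated learning replaces the server by averaging between neighbors. DSpodFL (Zehtabi et al., 2025) lets both the gradient steps and the model exchanges occur sporadically. Each client stores one model, and the mixing weights never change.

For a constant learning rate $\alpha$, Theorems 4.11 and 4.12 of that paper give convergence to a neighborhood of an optimal or stationary point. Data heterogeneity $\delta$ enters in two ways. One term is proportional to $(1-d_{\min})\delta^2$, where $d_{\min}$ is the smallest computation probability. Another grows with $\alpha$ and with the inverse spectral gap. Their zero-gap results need a diminishing learning rate and computation probabilities that tend to one, and have rate $O(\ln K/\sqrt K)$ after $K$ iterations.

**Motivation and key challenges.** Their analysis treats an idle link as a loss, and their Appendix P.1 identifies permanent use of all links as the best case for mixing. Yet the powers of a symmetric mixing matrix never reach the exact average unless the matrix does so in one step. Known finite-time averaging schemes for general graphs change the weights from round to round, which DSpodFL cannot do. On a tree, DSpodFL has only $m-1$ real parameters with which to make an $(m-1)\times(m-1)$ matrix vanish. We ask:

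> *On which networks can sporadicity alone remove the effect of data heterogeneity at a constant learning rate?*

**Contributions.**

- *A complete characterization.* Exact averaging with fixed weights is possible on every connected graph except the stars on three or more vertices (Theorem 4.7).
- *Bounds on the time required.* No on/off pattern beats the relaxation time of its weight matrix (Proposition 4.8). On grids, exact averaging attains this limit up to a factor $O(\log^2 m)$ (Theorem 4.9).
- *Guarantees without a heterogeneity term.* With a constant learning rate, only the noise term of centralized SGD remains (Theorems 4.11 and 4.12). With exact gradients and strongly convex losses, convergence to the optimum is geometric.

## 2 Related Works

Table 1 places our main result among earlier finite-time averaging schemes. To our knowledge, exact averaging by switching off links of one doubly stochastic matrix has not been characterized before.

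| Work | Networks | Weights |
|---|---|---|
| Shi et al. (2016) | Complete graph, if and only if $m$ is a power of two | $1/2$ on every link used |
| Ko and Gao (2009); Hendrickx et al. (2015) | Any connected graph | Chosen anew in each round |
| Takezawa et al. (2023) | Topology chosen by the designer | Chosen anew in each round |
| **This paper** | **Any connected graph but the star** | **One fixed doubly stochastic matrix** |

*Table 1: Schemes that reach the exact average in finite time.*

**Exact optimization.** EXTRA (Shi et al., 2015) and gradient tracking correct for heterogeneity with additional vectors at each client. Zehtabi et al. (2026) develop a sporadic version of tracking. Linear, time-invariant methods with one vector per client and identical updates across clients cannot be exact (Sundararajan et al., 2019, Corollary 6). With one vector and fixed weights, the best general guarantee we know is that of NEAR-DGD$^+$ (Berahas et al., 2019). It lengthens its gossip phases over time and reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ communication rounds. Ren et al. (2026) study multi-consensus methods under a budget. On a given network, we need $O(\log(1/\varepsilon))$ rounds.

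**Consensus strategies.** Time-invariant smooth averaging rules on a path need $\Omega(m^2\log(1/\varepsilon))$ rounds (Olshevsky and Tsitsiklis, 2011). Holroyd (2011) gives examples in which extra updates delay the mixing of a Markov chain. We borrow three ideas from earlier work:

- using finite-time averaging inside decentralized SGD (Ying et al., 2021; Takezawa et al., 2023);
- placing a product between two rank-one matrices so that it vanishes under one scalar condition, as in matrix mortality problems (Bournez and Branicky, 2002);
- letting clients wait for their partners, as in a network synchronizer (Awerbuch, 1985).

## 3 Decentralized Sporadic Learning with Task Lists

### 3.1 DSpodFL with a Fixed Order of Tasks

Clients $\mathcal M=\{1,\dots,m\}$, $m\ge2$, form a connected graph $\mathcal G=(\mathcal M,\mathcal E)$ and minimize $F=\frac1m\sum_iF_i$. From a common initial model $\theta^{(0)}$, DSpodFL runs

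$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_{j\neq i}r_{ij}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)\hat v_{ij}^{(k)}-\alpha\, g_i^{(k)}v_i^{(k)}.\tag{1}$$

Here $g_i^{(k)}$ is a stochastic gradient of $F_i$ at $\theta_i^{(k)}$, and $v_i^{(k)}$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}$ lie in $\{0,1\}$. We call the weights *admissible* if they are symmetric, nonnegative, zero outside $\mathcal E$, and $r_{ii}:=1-\sum_{j\ne i}r_{ij}\ge0$. The matrix $R=[r_{ij}]$ is then doubly stochastic.

**Algorithmic framework.** At each iteration, the environment makes some processors and links *available*. Fix matchings $A_1,\dots,A_T\subseteq\mathcal E$. The *task list* of client $i$ is one gradient step followed by its links in $A_1,\dots,A_T$, in that order. Each client makes $N$ passes through its list and then stops. We set

- $v_i^{(k)}=1$ if processor $i$ is available and its next task is the gradient step;
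- $\hat v_{ij}^{(k)}=1$ if link $(i,j)$ is available and is the next task of both endpoints.

All other indicators are zero.

### 3.2 Key Takeaways

The update is exactly (1). Besides its model, a client stores only its list and a counter, and neighbors exchange one bit to signal readiness. No client needs to know the availability probabilities. The behavioral difference from the setting analyzed by Zehtabi et al. is that clients decline opportunities that arrive out of turn.

### 3.3 Matrix Form of Updates

Let $\mathbf 1_S$ be the indicator vector of $S\subseteq\mathcal M$, and put $\chi_e=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ for $e=(i,j)$. Using the links in $A\subseteq\mathcal E$ multiplies the vector of models by

$$P_A=I-\sum_{e\in A}r_e\chi_e\chi_e^\top .$$

Let $J_S$ replace the entries in $S$ by their mean and leave the others unchanged. We write $J=J_{\mathcal M}$ and $P_e=P_{\{e\}}$. Matrix norms are spectral norms.

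## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 4.1 (Losses and noise).** Each $F_i$ is $\beta$-smooth, and $F^\star=\inf F>-\infty$. Each gradient step uses a fresh independent sample and is unbiased with variance at most $\sigma^2$.

**Assumption 4.2 (Availability).** At each iteration, conditionally on the past, each processor and each link is available with probability at least $p>0$.

This covers independent Bernoulli availability with heterogeneous, time-varying probabilities bounded below by $p$. We assume no bound on data heterogeneity.

**Definition 4.3 (Exactness).** A *schedule* is a sequence $A_1,\dots,A_T\subseteq\mathcal E$, with *product* $\Phi=P_{A_T}\cdots P_{A_1}$. It is *exact* if $\Phi=J$. A set $S$ is *exact in time $T$* if $J_S$ is the product of at most $T$ matchings inside $S$. Singletons are exact in time zero.

### 4.2 Building Exact Sets

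We start from an exact set of four clients, which we call a *seed*.

**Lemma 4.4 (Seed).** (Proof in Appendix B.1.) There are constants $0<s_\star<\frac12<t_\star<1$ with the following property. Let $l_1,l_2$ be positive integers with $l_2$ odd, and define $s<\frac12<t$ by

$$(1-2s)^{l_1}=1-2s_\star,\qquad(2t-1)^{l_2}=2t_\star-1.$$

A four-vertex path with consecutive weights $\frac12,s,t$ is exact in time $25\max\{l_1,l_2\}$.

Since $s=\Theta(1/l_1)$ and $1-t=\Theta(1/l_2)$, these weights are admissible when $l_1$ is large enough relative to $l_2$.

The next two lemmas join exact sets. For disjoint nonempty sets $S_1,S_2$ with union $S$, define the *imbalance vector*

$$u=\mathbf 1_{S_1}-\frac{|S_1|}{|S|}\mathbf 1_S,\qquad \frac12\le\|u\|^2=\frac{|S_1||S_2|}{|S|}\le\frac m4 .$$

**Lemma 4.5 (Reversal).** (Proof in Appendix B.2.) Let $a\ne a'$ belong to $S_1$. If $\|W-J_{S\setminus a}J_{S\setminus a'}\|\le3m^{-4}$, then $u^\top Wu<0$.

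To see the mechanism, start with value one on $S_1$ and zero on $S_2$. Disconnect $a'$ and let the others equalize, which leaves $a$ below the mean. Then disconnect $a$ instead and equalize again. All of $S_2$ now lies above the mean, so the imbalance has changed sign. Weakening the links between the two sets will then cancel it exactly.

**Lemma 4.6 (Merging).** (Proof in Appendix B.3.) Let $S_1$ and $S_2$ be exact in time $T_0$. Let $W$ be a product of $T_1$ matchings inside $S$ with $u^\top Wu<0$. Suppose the links between $S_1$ and $S_2$ that it uses all have weight $r_0$, and are used at most $N_0$ times in total. Then their common weight can be lowered to a value in $[1/(2N_0),r_0]$ for which $S$ is exact in time $2T_0+T_1$.

### 4.3 Necessary and Sufficient Condition for Exact Averaging

Each merge imposes one equation and brings one new weight with which to solve it. Earlier merges are unaffected, because they do not use the new links. This gives the positive half of our main result.

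**Theorem 4.7 (Characterization).** (Proof in Appendix C.)

(a) Suppose $\mathcal G$ is not a star on three or more vertices, and has a spanning tree of maximum degree $\Delta$. Then there are admissible weights with all $r_{ii}>0$ and an exact schedule of matchings of length
$$T\le m^{O(1)}\,2^{\min\{m,\ \Delta^2+\Delta+\Delta\ln m\}} .$$

(b) If $\mathcal G$ is a star with $m\ge3$, then no admissible weights have an exact schedule, even if arbitrary sets of links may be used at once.

Exactness cannot be reached before the relaxation time of $R$.

**Proposition 4.8 (Speed limit).** (Proof in Appendix D.1.) Let $m\ge3$, let $R$ be admissible, and let $f\perp\mathbf 1$ be a unit eigenvector for its second largest eigenvalue $\lambda_2$. Every schedule of length $T$ satisfies
$$\|\Phi f-f\|^2\le T\,\frac{1-\lambda_2}{1+\lambda_2}.$$
In particular, an exact schedule has $T\ge(1+\lambda_2)/(1-\lambda_2)$.

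**Theorem 4.9 (Grids).** (Proof in Appendix D.2.) On the $n\times n$ grid, with $m=n^2\ge4$, some admissible weights have an exact schedule of $O(m\log^2m)$ matchings. For all admissible weights, every exact schedule has length at least $(m-4)/3$.

### 4.4 Main Theorem and Discussions for Convex Case

Run the task lists of Section 3.1 with an exact schedule of $T$ matchings. Let $x_0=\theta^{(0)},x_1,\dots$ be centralized minibatch SGD with learning rate $\alpha$, whose $l$-th step averages the gradients given by the $l$-th sample of every client.

**Proposition 4.10 (Execution).** (Proof in Appendix E.) For every realization of the availabilities, each client holds exactly $x_l$ on finishing pass $l$. If every processor and link is available infinitely often, all clients finish. Under Assumption 4.2, with probability at least $1-e^{-N(T+1)/2}$, they finish within
$$K=4N(T+1)\lceil\ln(2m)/p\rceil$$
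iterations.

**Theorem 4.11 (Strongly convex case).** (Proof in Appendix E.) Let Assumptions 4.1 and 4.2 hold, let $F$ be $\mu$-strongly convex with minimizer $\theta^\star$, and let $0<\alpha\le1/\beta$. At termination the consensus error is zero, and the common model satisfies
$$\mathbb E\|x_N-\theta^\star\|^2\le(1-\mu\alpha)^{2N}\|\theta^{(0)}-\theta^\star\|^2+\frac{\alpha\sigma^2}{\mu m}.$$

**Discussion on convergence.** Both heterogeneity terms have disappeared. Sporadic availability affects the running time but not the accuracy. With $\sigma=0$ and $\alpha=1/\beta$, reducing the error by a factor $\varepsilon$ takes
$$O\Big(\frac\beta\mu\cdot\frac{T\log m}{p}\cdot\log\frac1\varepsilon\Big)$$
iterations.

**Necessity of exactness.** Suppose a joint gradient step alternates with a schedule whose product is $\Phi\ne J$. Choose $g\perp\mathbf 1$ with $\Phi g\neq0$, and let $F_i(\theta)=\frac\mu2\theta^2+g_i\theta$, so that $\theta^\star=0$. The end-of-pass models satisfy $\Theta_{l+1}=\Phi((1-\mu\alpha)\Theta_l-\alpha g)$, and so cannot converge to zero. By Theorem 4.7, stars are precisely the networks on which every such periodic scheme leaves a gap.

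### 4.5 Analysis for Non-Convex Case

**Theorem 4.12 (Non-convex case).** (Proof in Appendix E.) Under Assumptions 4.1 and 4.2 with $0<\alpha\le1/\beta$, the end-of-pass models satisfy
$$\frac1N\sum_{l=0}^{N-1}\mathbb E\|\nabla F(x_l)\|^2\le\frac{2(F(\theta^{(0)})-F^\star)}{\alpha N}+\frac{\alpha\beta\sigma^2}{m}.$$

With exact gradients this is an $O(1/K)$ rate with no stationarity gap. The learning rate does not depend on the network.

## 5 Conclusion and Limitations

On every connected graph but the star, the heterogeneity gap of DSpodFL can be removed by choosing the weights once and then controlling only the indicators.

Our results concern what the framework can achieve, and we do not claim a practical speedup. The constants are large, the graph must be known in advance, and the least available resource sets the pace. The weights must be tuned: for example, if $R\succ0$, then every $P_A\succeq R$ is invertible and no schedule is exact. Rounding each weight by at most $\varepsilon$ changes a product of $T$ matchings by at most $2T\varepsilon$. We leave open whether polynomial length is possible without a bounded-degree spanning tree.

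## References

- B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.
- A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. *IEEE Transactions on Automatic Control*, 2019.
- O. Bournez and M. Branicky. The mortality problem for matrices of low dimensions. *Theory of Computing Systems*, 2002.
- J. M. Hendrickx, G. Shi, and K. H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Transactions on Automatic Control*, 2015.
- A. E. Holroyd. Some circumstances where extra updates can delay mixing. *Journal of Statistical Physics*, 2011.
- C.-K. Ko and X. Gao. On matrix factorization and finite-time average-consensus. *IEEE CDC*, 2009.
- A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 2011.
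- S. Ren, N. Michelusi, and E. G. Larsson. Budget-constrained multi-consensus decentralized gradient descent. arXiv:2610.08508, 2026.
- G. Shi, B. Li, M. Johansson, and K. H. Johansson. Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking*, 2016.
- W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 2015.
- A. Sundararajan, B. Van Scoy, and L. Lessard. A canonical form for first-order distributed optimization algorithms. *ACC*, 2019.
- Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.
- B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, and W. Yin. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.
- S. Zehtabi, D.-J. Han, R. Parasnis, S. Hosseinalipour, and C. G. Brinton. Decentralized sporadic federated learning: A unified algorithmic framework with convergence guarantees. *ICLR*, 2025. arXiv:2402.03448.
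- S. Zehtabi, D.-J. Han, S. Hosseinalipour, and C. Brinton. Sporadic gradient tracking over directed graphs: A theoretical perspective on decentralized federated learning. arXiv:2602.00791, 2026.

## Appendix A. Intermediary Lemmas

Doubly stochastic matrices have norm one. Hence, when factors in a product are replaced by doubly stochastic approximations, the errors add.

**Lemma A.1.** Let $S=S_1\cup S_2$ have imbalance vector $u$, let $U=uu^\top/\|u\|^2$, and let $W$ be a product of matchings inside $S$. Then
$$J_{S_1}J_{S_2}\,W\,J_{S_1}J_{S_2}=J_S+\frac{u^\top Wu}{\|u\|^2}\,U .$$

*Proof.* Expand, using $J_{S_1}J_{S_2}=J_S+U$, $WJ_S=J_SW=J_S$ and $J_Su=0$. ∎

Let $H$ be a connected subgraph with vertex set $C$ and maximum degree $D\ge1$. A *sweep* of $H$ uses each of its links once, in at most $2D$ matchings given by a greedy edge coloring. Let $\lambda(H)$ be the second smallest eigenvalue of its unweighted Laplacian.

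**Lemma A.2.** If all weights of $H$ lie in $[r_*,1-r_*]$, the product $\Phi$ of a sweep satisfies
$$\|\Phi^l-J_C\|^2\le\Big(1-\frac{r_*\lambda(H)}{4D^2}\Big)^l .$$
Moreover, $\lambda(H)\ge m^{-2}$.

*Proof.* Let $x$ be a zero-sum unit vector supported on $C$. Let $\delta_e$ be the difference across $e$ when the sweep uses it. That use lowers the squared norm by $2r_e(1-r_e)\delta_e^2\ge r_*\delta_e^2$, and moves each endpoint by at most $|\delta_e|$. Thus $|\chi_e^\top x|\le\sum_{e':\,e'\cap e\ne\emptyset}|\delta_{e'}|$. By Cauchy–Schwarz,
$$\lambda(H)\le\sum_e(\chi_e^\top x)^2\le4D^2\sum_e\delta_e^2 .$$
This proves the case $l=1$, and $\Phi^l-J_C=(\Phi-J_C)^l$ gives the rest.

For the last claim, $x$ has an entry of magnitude at least $m^{-1/2}$ and an entry of the opposite sign. Cauchy–Schwarz along a path joining them gives $\sum_e(\chi_e^\top x)^2\ge m^{-2}$. ∎

## Appendix B. Proofs of the Building Blocks

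### B.1 Proof of Lemma 4.4

Work in $\mathbb R^4$, with $\chi_i=\chi_{(i,i+1)}$. For $s\in[0,\frac12]$, define $t=t(s)\in[\frac12,1)$ by
$$(2t-1)^5=\frac{s^2}{11s^2-12s+4}.\tag{2}$$
This is possible because $10s^2-12s+4>0$. Let $P_1,P_2,P_3$ be the single-link matrices with weights $\frac12,s,t$, and put
$$Z=P_1P_2P_3^5P_2P_1,\qquad H=P_2P_1P_2,\qquad W=HP_3H .$$
We find $s$ with $ZWZ=J$. This is a matrix identity, so admissibility is not needed yet.

**Step 1: $Z-J$ has rank at most one.** By continuity, we may assume $0<s<\frac12$. Put $\tau=s/(1-2s)$ and $\nu=(1-2t)^5$. Then
$$P_2^{-1}=I+\tau\chi_2\chi_2^\top,\qquad P_3^{-5}=I+\tfrac12(\nu^{-1}-1)\chi_3\chi_3^\top .$$
Let $y=P_2^{-1}\chi_1=(1,-1-\tau,\tau,0)^\top$ and $x=P_2^{-1}P_3^{-5}y\neq0$. We have
$$\chi_1^\top x=y^\top P_3^{-5}y=\frac{\tau^2}{2}\Big(\frac4{\tau^2}+\frac4\tau+3+\frac1\nu\Big)=0 .$$
The last equality follows from (2), since $4\tau^{-2}+4\tau^{-1}+3=(11s^2-12s+4)/s^2$.

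Hence $P_1x=x$ and $Zx=P_1\chi_1=0$. Also $Z\chi_1=0$. The three vectors $\mathbf 1,\chi_1,x$ are orthogonal and lie in the kernel of $Z-J$.

**Step 2: One scalar equation remains.** The matrix $Z-J$ is symmetric, so it equals $c\,ww^\top$ for a scalar $c$ and a unit vector $w$. Therefore
$$ZWZ-J=(Z-J)W(Z-J)=c^2(w^\top Ww)\,ww^\top .$$
This matrix vanishes whenever its trace $\varphi(s)$ does, and $\varphi$ is continuous.

**Step 3: The trace changes sign.** Let $z=\frac12(1,1,-1,-1)^\top$. At $s=0$, all three matrices $P_i$ fix $z$. Thus $Z-J=zz^\top$ and $\varphi(0)=1$.

At $s=\frac12$, the matrix $P_3^5$ acts as a link of weight $\frac23$. After the first $P_1$, which fixes $z$, the factors of $Z$ map $2z$ successively to
$$(1,0,0,-1),\quad(1,0,-\tfrac23,-\tfrac13),\quad(1,-\tfrac13,-\tfrac13,-\tfrac13),\quad\tfrac13(1,1,-1,-1).$$
So $Z-J=\frac13zz^\top$. Also $2Hz=(\frac12,\frac14,\frac14,-1)^\top$, which gives
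$$\varphi(\tfrac12)=\frac1{36}\Big(\frac{11}8-\frac{25}{16}t\Big)<0,$$
because $t=\frac12(1+3^{-1/5})>\frac{22}{25}$. Hence $\varphi(s_\star)=0$ for some $s_\star\in(0,\frac12)$. Put $t_\star=t(s_\star)$.

**Step 4: Taking roots.** A link of weight $r$ multiplies $\chi_e$ by $1-2r$ and fixes its orthogonal complement. With $s,t$ as in the lemma, $l_1$ uses of the second link therefore equal one use at weight $s_\star$. Since $l_2$ is odd, $l_2$ uses of the third link equal one use at weight $t_\star$. Substitute these into the 25 factors of $ZWZ$. ∎

### B.2 Proof of Lemma 4.5

Let $q=|S|$ and $c=u_a=u_{a'}=|S_2|/q\ge1/q$. The vector $J_{S\setminus a}u$ equals $c$ at $a$ and $-c/(q-1)$ elsewhere on $S$, and likewise for $a'$. Hence
$$u^\top J_{S\setminus a}J_{S\setminus a'}u=c^2\Big(\frac{q-2}{(q-1)^2}-\frac2{q-1}\Big)=-\frac{c^2q}{(q-1)^2}\le-m^{-3}.$$
Passing to $W$ changes this by at most $3m^{-4}\|u\|^2\le\frac34m^{-3}$. ∎

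### B.3 Proof of Lemma 4.6

Let $W(r)$ be the product when the crossing links that it uses have weight $r$. Since $W(0)u=u$, the polynomial $u^\top W(r)u$ is positive at $0$. It is negative at $r_0$, so it has a root $r\in(0,r_0)$.

The schedules of $S_1$ and $S_2$ use no crossing link and can run in parallel. By Lemma A.1, running them before and after $W(r)$ gives $J_S$.

To bound $r$, apply $W(r)$ to $\mathbf 1_{S_1}$. The equation $u^\top W(r)u=0$ says that the sum over $S_1$ falls from $|S_1|$ to $|S_1|^2/|S|$, a drop of $\|u\|^2\ge\frac12$. All entries remain in $[0,1]$, so each use of a crossing link moves at most $r$. Thus $N_0r\ge\frac12$. ∎

## Appendix C. Proof of Theorem 4.7

### C.1 Graphs That Are Not Stars

For $m=2$, use weight $\frac12$. For the triangle, take $r_{12}=\frac12$, $r_{13}=r_{23}=\frac14$, $S_1=\{1,2\}$ and $S_2=\{3\}$. As $l\to\infty$, $P_{(2,3)}^lP_{(1,3)}^l$ tends to $J_{S\setminus1}J_{S\setminus2}$, so Lemmas 4.5 and 4.6 apply.

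Now let $m\ge4$. We may assume that the spanning tree is not a star. Otherwise $\mathcal G$ has a link between two leaves, and exchanging it for the tree link of one of them gives a non-star tree without raising the maximum degree. Links outside the tree get weight zero.

**Step 1: Decomposing the tree.** Every non-star tree contains a four-vertex path. Decompose a non-star subtree with $q$ vertices as follows.

- If $q\le\Delta^2+\Delta+1$, choose a four-vertex path as its seed. Attach the remaining vertices one at a time along tree links.
- Otherwise, cut the link from a centroid to its largest branch. Both parts have at least $(q-1)/\Delta>\Delta+1$ vertices, so neither is a star. Recurse on both.

Each cut multiplies $q-1$ by at most $1-1/\Delta$. We obtain a hierarchy of merges of depth
$$h\le\min\{m,\ \Delta^2+\Delta+\Delta\ln m\}.$$
It starts from disjoint seeds and singletons. Each merge joins two subtrees $S_1,S_2$ along one link, and $S_1$ contains a seed.

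**Step 2: Initial weights.** In Lemma 4.4, choose the least odd $l_2$ with $\eta:=1-t\le m^{-10}$. Put $r_0=\eta/(2m)$, and choose the least $l_1$ with $s\le r_0$. Give every seed the weights $\frac12,s,t$, and every other tree link the weight $r_0$.

Each vertex meets at most one link of weight above $r_0$, so $r_{ii}\ge\eta/2$. Weights will only be lowered, so they remain admissible. Put
$$L=\lceil m^2/r_0\rceil,\qquad r_*=\min\{s,\ 1/(8m^4L)\}.$$
The numbers $l_1,l_2,L,1/r_*$ are all $m^{O(1)}$. We show by induction that every set in the hierarchy becomes exact, with its tree weights in $[r_*,1-r_*]$. This holds for seeds and singletons.

**Step 3: An ideal reversing product.** Consider a merge $S=S_1\cup S_2$ along the link $e$. Let $(a,a')$ be the link of weight $t$ in a seed of $S_1$, and let $\Pi$ swap coordinates $a$ and $a'$. Deleting $(a,a')$ splits $S$ into subtrees $X\ni a$ and $Y\ni a'$.

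We have $\Pi J_Y\Pi=J_{Y'}$, where $Y'=(Y\setminus a')\cup\{a\}$. The sets $X$ and $Y'$ meet in $a$ and cover $S\setminus a'$. On $S\setminus a'$, the matrix $J_XJ_{Y'}$ is doubly stochastic, and every entry of its column $a$ is at least $m^{-2}$. It therefore multiplies the difference between the largest and smallest entry of a vector by at most $1-m^{-2}$. Consequently
$$Q=(J_X\Pi J_Y\Pi)^{m^4}\quad\text{satisfies}\quad\|Q-J_{S\setminus a'}\|\le2\sqrt m\,e^{-m^2}.$$
Since $\Pi J_{S\setminus a'}\Pi=J_{S\setminus a}$, the product $W^\circ=\Pi Q\Pi Q$ satisfies
$$\|W^\circ-J_{S\setminus a}J_{S\setminus a'}\|\le4\sqrt m\,e^{-m^2}\le m^{-4}.$$

**Step 4: Realizing the product.** Replace each of the $4m^4+2$ factors $\Pi$ in $W^\circ$ by $P_{(a,a')}$. Each replacement costs $2\eta$, for a total of at most $m^{-4}$.

There remain $4m^4$ factors $J_C$ with $C\in\{X,Y\}$. We approximate each within $m^{-9}$, again for a total of at most $m^{-4}$. If the subtree $C$ does not contain $e$, then $m^{O(1)}$ sweeps suffice by Lemma A.2. Otherwise $e$ splits $C$ into $C_1,C_2$, with imbalance vector $w$. Since $w^\top P_ew=\|w\|^2-r_0$, Lemma A.1 gives
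$$\big\|(J_{C_1}J_{C_2}P_eJ_{C_1}J_{C_2})^L-J_C\big\|\le(1-4r_0/m)^L\le e^{-4m}\le\tfrac12m^{-9}.$$
Approximate each of these $4L$ factors $J_{C_i}$ within $m^{-9}/(8L)$ by $m^{O(1)}$ sweeps, which do not use $e$.

The resulting $W$ is a product of $m^{O(1)}$ matchings, lies within $3m^{-4}$ of $J_{S\setminus a}J_{S\setminus a'}$, and uses $e$ at most $4m^4L$ times. By Lemmas 4.5 and 4.6, $S$ becomes exact with $r_e\in[r_*,r_0]$. This completes the induction.

Each level of the hierarchy at most doubles the time and adds $m^{O(1)}$, with a bound that is the same at all levels. Hence $T\le2^hm^{O(1)}$. ∎

### C.2 Stars

Let the $q=m-1\ge2$ links have weights $r_1,\dots,r_q$, with $\sum_ir_i\le1$. We may assume that all are positive, since otherwise some leaf never changes its value.

Let $z_i$ be the value at the center minus the value at leaf $i$. For a set $A$ of links, put $r_i^A=r_i$ if $i\in A$ and $r_i^A=0$ otherwise. Using $A$ multiplies $z$ by
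$$M_A=\operatorname{diag}(1-r_i^A)-\mathbf 1(r^A)^\top .$$
An exact schedule would make a product of these matrices zero. Define
$$c_i=\frac{r_i^A}{1-r_i^A},\qquad\gamma=\sum_ic_i-1,\qquad\pi=\prod_i(1-r_i^A)>0 .$$
Then $\det M_A=-\gamma\pi$, and the adjugate is given by
$$(\operatorname{adj}M_A)z=\pi w,\qquad w_i=(1+c_i)(c^\top z-\gamma z_i).\tag{3}$$
Indeed, direct multiplication gives $M_Aw=-\gamma z$. This proves (3) for $\gamma\ne0$, and continuity gives it for $\gamma=0$.

**Case 1: Some weight exceeds $\frac12$.** If $A$ contains that link, then $\gamma>0$. Otherwise $\sum_ic_i\le2\sum_ir_i^A<1$, so $\gamma<0$. Every $M_A$ is invertible, and no product is zero.

**Case 2: All weights are at most $\frac12$.** Now $c_i\le2r_i\le1$. We claim that every adjugate preserves the cone
$$\mathcal K=\{z\in(0,\infty)^q:\ z_i\ge r_iz_j\ \text{for all }i,j\},$$
which contains $\mathbf 1$. The adjugate of a product is the reversed product of the adjugates, so it is then nonzero. Since $q\ge2$, the product itself is nonzero.

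To prove the claim, scale $z\in\mathcal K$ so that $\max_jz_j=1$. Then $r_i\le z_i\le1$ for every $i$. Put $y=c^\top z$.

*Suppose $\gamma<0$.* Then $w_i\ge y+|\gamma|r_i>0$. Using $c_jz_j\le y$ and $c_j+|\gamma|\le1$, we obtain
$$w_j\le(1+c_j+|\gamma|)y+|\gamma|\le2y+|\gamma| .$$
Hence $r_iw_j\le w_i$.

*Suppose $\gamma\ge0$.* Put $d=y-\gamma=1-\sum_lc_l(1-z_l)$, so that
$$w_i=(1+c_i)\big(d+\gamma(1-z_i)\big).$$
On the box $\prod_l[r_l,1]$ we have $c_l(1-z_l)\le r_l$. Therefore $d\ge0$ on the box, and $d\ge r_i$ whenever $z_i=1$. In particular, $d>0$ at our point $z$.

Since $(1+c_j)(1-z_j)\le1$, we have $w_j\le2d+\gamma$. It remains to prove that, on the box,
$$w_i\ge r_i(2d+\gamma).\tag{4}$$
Both sides are affine in $z_i$, so we check its two endpoints.

- If $z_i=r_i$, then $w_i\ge d+\gamma(1-r_i)$. This gives (4) because $r_i\le\frac12$.
- If $z_i=1$, note that $\gamma\le c_i+2\sum_{l\ne i}r_l-1\le1+c_i-2r_i$. Hence $w_i-2r_id=(1+c_i-2r_i)d\ge\gamma r_i$, which is (4).

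In both cases $w\in\mathcal K$, as claimed. ∎

## Appendix D. Proofs of the Time Bounds

### D.1 Proof of Proposition 4.8

Multiplying all link weights by $1-\varepsilon$ preserves the eigenvector $f$. By letting $\varepsilon\to0$, we may therefore assume $I+R\succ0$.

Every $P=P_A$ satisfies $R\preceq P\preceq I$. For any $x$, completing the square in an eigenbasis of $P$ gives
$$\|Px-f\|^2-\|x-f\|^2=2x^\top(I-P)f-x^\top(I-P^2)x\le f^\top(I-P)(I+P)^{-1}f .$$
The right side equals $2f^\top(I+P)^{-1}f-1$. Since $(I+P)^{-1}\preceq(I+R)^{-1}$, it is at most $(1-\lambda_2)/(1+\lambda_2)$.

Sum along the schedule, starting from $x=f$. For an exact schedule, $\Phi f=0$, so $\|\Phi f-f\|=1$. ∎

### D.2 Proof of Theorem 4.9

**Lower bound.** Let $x$ be the centered horizontal coordinate. Then $\|x\|^2=m(m-1)/12$ and $x^\top(I-R)x\le\sum_er_e\le m/2$. So $1-\lambda_2\le6/(m-1)$, and Proposition 4.8 gives $T\ge(m-4)/3$.

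**Step 1: Blocks.** Partition the rows and the columns into intervals of length two or three. Each resulting block is a 2-connected non-star graph on at most nine vertices. By Theorem 4.7(a), it is exact in time $O(1)$, with weights from a fixed finite set and positive diagonal entries.

Give every link that still has no positive weight a sufficiently small absolute constant weight $r_0$. The weights are then admissible and lie in $[r_*,1-r_*]$ for an absolute constant $r_*>0$. Adjacent blocks are joined by at least two links. Call one of them *fixed* and another *adjustable*.

**Step 2: Hierarchy.** Halve the array of blocks as evenly as possible, alternating between rows and columns and skipping a side of length one. The depth is at most $2\log_2n$. A rectangle at depth $j$ has sides of at most $\ell_j=O(n2^{-j/2})$ blocks. We merge from the bottom up.

**Step 3: One merge.** Let the rectangle $S$ at depth $j$ have halves $S_1,S_2$. Form a graph $H$ on $S$ from

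- all links inside blocks;
- the fixed link of each adjacent pair of blocks in the same half;
- the adjustable link of each adjacent pair across the cut.

None of these weights has been changed by an earlier merge.

Take a corner block of $S$ that lies in $S_1$. At most two links of $H$ leave it, so it has two vertices $a,a'$ that meet neither link. The block remains connected when either vertex is deleted.

We claim that $\lambda(H-a)=\Omega(\ell_j^{-2})$. Choose a representative in each block, other than $a$. Every vertex is joined to its representative, and representatives of adjacent blocks are joined to each other, by paths in $H-a$ of bounded length. Each link lies on a bounded number of these paths. The grid of blocks has Laplacian gap at least $4/\ell_j^2$. Thus, if $\hat x$ is the mean of a vector $x$ over the representatives,
$$\sum_{i\in S\setminus a}(x_i-\hat x)^2\le O(\ell_j^2)\sum_{e\in H-a}(\chi_e^\top x)^2 .$$
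This proves the claim, and the same argument applies to $H-a'$.

By Lemma A.2, $O(\ell_j^2\log m)$ matchings approximate each of $J_{S\setminus a}$ and $J_{S\setminus a'}$ within $m^{-4}$. Lemmas 4.5 and 4.6 then make $S$ exact by lowering only the adjustable links across this cut.

**Step 4: Total time.** Unrolling the recursion of Lemma 4.6 gives
$$T\le O(n^2)+\sum_{j\le2\log_2n}2^j\,O(\ell_j^2\log m)=O(m\log^2m).\qquad∎$$

## Appendix E. Proofs of the Learning Guarantees

**Proof of Proposition 4.10.** Arrange the tasks in $L=N(T+1)$ levels. Each pass has one level of gradient steps, followed by the levels $A_1,\dots,A_T$. A client has at most one task per level and performs its tasks in order.

A task reads and changes only the models of its participants. By induction on the level, its inputs and outputs are those of the execution that completes one level at a time. In that execution, a pass starting from the common model $x_l$ takes one gradient step at each client and then applies $J$. It therefore ends at $x_{l+1}$.

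Every remaining task in the lowest unfinished level is next for all its participants, and runs as soon as its resource is available. If all resources are available infinitely often, every level finishes.

Now let $B=\lceil\ln(2m)/p\rceil$. A level has at most $m$ tasks. Conditionally on the past, the lowest unfinished level thus finishes within $B$ iterations with probability at least $1-m(1-p)^B\ge\frac12$. By Hoeffding's inequality, the probability that some task remains after $4LB$ iterations is at most
$$\Pr\big[\mathrm{Bin}(4L,\tfrac12)<L\big]\le e^{-L/2}.\qquad∎$$

**Proof of Theorem 4.11.** Under Assumption 4.2, every resource is almost surely available infinitely often. By Proposition 4.10, all clients therefore terminate at $x_N$.

The averaged gradient is unbiased with variance at most $\sigma^2/m$. For $\alpha\le1/\beta$, the map $x\mapsto x-\alpha\nabla F(x)$ is $(1-\mu\alpha)$-Lipschitz. Hence
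$$\mathbb E\|x_{l+1}-\theta^\star\|^2\le(1-\mu\alpha)^2\,\mathbb E\|x_l-\theta^\star\|^2+\frac{\alpha^2\sigma^2}m .$$
Iterate, and use $1-(1-\mu\alpha)^2\ge\mu\alpha$. ∎

**Proof of Theorem 4.12.** Smoothness and $\alpha\le1/\beta$ give
$$\mathbb EF(x_{l+1})\le\mathbb EF(x_l)-\frac\alpha2\,\mathbb E\|\nabla F(x_l)\|^2+\frac{\beta\alpha^2\sigma^2}{2m}.$$
Sum over $l<N$ and divide by $\alpha N/2$. ∎
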